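# An Error Floor for Learning One Factor of a Kronecker Product Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Product graphs model two-way signals with one graph per mode, and often only the smaller graph is of interest. For Kronecker products, Shi and Mishne state an error bound in which each of the $p_2$ nodes of the larger factor counts as an additional sample. We show that, in general, no estimator enjoys this gain. We fix the size $p_1$ of the small factor and assume bounded neighborhoods, bounded degrees and a bounded spectrum, with sufficiently large bounds. For $p_1\ge4$, large $p_2$ and $n\gtrsim\log^3p_2$ signals, the minimax error of the small factor is of order $(np_2)^{-1/2}+n^{-1}$. We also determine exactly which factors escape such a floor. A factor can be resolved at the rate $(np_2)^{-1/2}$ throughout the range $n\gtrsim\log p_2$ if and only if no polynomial without constant term turns its random-walk matrix into that of another graph with the same degrees. Every connected bipartite factor of rank above two has a floor of order $1/n$.

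## 1 INTRODUCTION

Graph signal processing needs a graph, and that graph must often be inferred from the signals. For two-way data, such as recordings from a few sensors over a long period, a product of two factor graphs is an economical model. The factors can have very different sizes, and the scientific question often concerns only the small one.

Shi & Mishne (2025) study this problem for the Kronecker product. Consider $n$ smooth signals on $p=p_1p_2$ nodes, with at most $s_1p_1$ edges in the first factor. Their Corollary 4.3 states the bound

$$\|\widehat L_1-L_1\|_F\lesssim\sqrt{\frac{s_1p_1\log p}{np_2}}\tag{1}$$

for large enough $n$. For fixed $p_1$, its proof asks for $n$ of order $\log p$. Up to the logarithm, (1) is the rate of an oracle who knows the second factor.

The second factor, however, brings new parameters along with its new observations, as in the problem of Neyman & Scott (1948). We show that its weak edges can imitate a change in the eigenvalues of the first factor. Whether this does harm depends on an algebraic property of the first factor, which we call rigidity.

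Our contributions are as follows. All of them concern fixed $p_1$ and assumptions (A1)–(A3) of Section 4, with sufficiently large constants.

- We prove that every non-rigid factor has an error floor that is polynomial in $1/n$ and independent of $p_2$. For non-rigid bipartite factors the floor is $c/n$. Hence no estimator satisfies (1) uniformly when $p_1\ge4$ and $p_2\gg n\log p$.
- We prove that every rigid factor can be learned at the oracle rate once $n\gtrsim\log p$.
- We find the minimax rate $(np_2)^{-1/2}+n^{-1}$, up to constants, for $p_1\ge4$ and $n\gtrsim\log^3p$.

**Notations:** $\mathbf 1$ is the all-ones vector and $J$ is the orthogonal projection onto it. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, operator and entrywise maximum norms, and $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ may change between lines and never depend on $n$ or $p_2$.

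## 2 BACKGROUND

### 2.1 Graph Representations

We identify a graph with its weight matrix $W$, which is symmetric and nonnegative with zero diagonal. Its degree matrix is $D=\operatorname{diag}(W\mathbf 1)$ and its Laplacian is $D-W$. The random-walk matrix $P=D^{-1}W$ and the normalized adjacency matrix $A=D^{-1/2}WD^{-1/2}$ have the same eigenvalues, all in $[-1,1]$. Subscripts $1$ and $2$ refer to the two factors.

### 2.2 Smooth Signals on Kronecker Products

The Kronecker product graph has Laplacian

$$L=D_1\otimes D_2-W_1\otimes W_2.$$

We observe $n$ independent matrices $X\in\mathbb R^{p_1\times p_2}$ whose vectorizations have law $\mathcal N(0,\Sigma)$, where $\Sigma=L^\dagger$. First factors are connected, and we remove the scale ambiguity by requiring $\operatorname{Tr}L_1=p_1$.

Choose $V$ with $V^TD_1V=I$ and $V^TW_1V=\operatorname{diag}(\lambda_\alpha)$, where $\lambda_1=1$ and the first column of $V$ is constant. If $X=VY$ and $Y$ has rows $Y_\alpha$, then

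$$\operatorname{vec}(X)^TL\operatorname{vec}(X)=\sum_\alpha Y_\alpha^T(D_2-\lambda_\alpha W_2)Y_\alpha.\tag{2}$$

The rows are therefore independent Gaussian fields on the second factor. The first row is observed modulo constants.

## 3 FACTOR-WISE GRAPH LEARNING

### 3.1 Rigid and Flexible Factors

**Definition 3.1.** A *mate* of $W_1$ is a graph $W^\circ\ne W_1$ with the same degrees such that $W^\circ=D_1f(P_1)$ for a polynomial $f$ with $f(0)=0$. We call $W_1$ *flexible* if it has a mate, and *rigid* otherwise.

The constraints are linear in $f$, so rigidity can be checked by linear programming.

### 3.2 Second Factors with Hidden Edges

Fix integers $\Delta\ge20$ and $r\ge1$. Let $N$ be a multiple of four and let $\rho>0$ be small. The *backbone* is a sum $B=B_1+\dots+B_\Delta$ of perfect matchings on $N$ nodes, chosen in Lemma A.3.

A *design* is a triple $\mathbf t=(t^0,t^+,t^-)$ of vectors in $[0,2]^r$ with $t^-\le t^+$ entrywise. For each $l\le r$ it specifies the following layers of weak edges.

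- **One node layer.** Split the nodes into two fixed halves. Join the halves by a bijection, with weight $\rho t^0_l$.
- **One edge layer for each $B_j$.** Orient the edges of $B_j$, split them into two fixed halves, and pair the halves by a bijection. For paired edges $uv$ and $u'v'$, put weight $\rho(t_l^++t_l^-)/2$ on $uu'$ and $vv'$. Put weight $\rho(t_l^+-t_l^-)/2$ on $uv'$ and $vu'$.

Let $\pi$ denote the collection of bijections. Define $W_2^\pi$ as $wB$ plus all the layers, where

$$w=\frac{1-\rho\sigma}{\Delta},\qquad\sigma=\sum_lt_l^0+\Delta\sum_lt_l^+.$$

This graph has no loops, all its degrees equal one, and every node has boundedly many neighbors.

We will show that, for a suitably random $\pi$, a field with precision $I-\lambda W_2^\pi$ resembles a field on the backbone alone. The precision of the latter has the form

$$\Omega(g,\theta)=\frac{(1+\Delta y)I-\xi B}{g},\qquad\xi=\frac{\theta}{1-\theta^2},\quad y=\frac{\theta^2}{1-\theta^2}.$$

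To specify $g$ and $\theta$, let

$$\phi(q)=\frac{\sqrt{1+4q}-1}{2}=\sum_{j\ge1}\phi_jq^j,\qquad F_\bullet(q)=\sum_l\phi\big(\rho^2(t_l^\bullet)^2q\big),\quad\bullet\in\{0,+,-\}.$$

Here $\phi_1=1$, and every $\phi_j$ is nonzero.

**Definition 3.2.** The pair $(\lambda,\mathbf t)$ has *effective parameters* $(g,\theta)$ if $g\in[1/2,2]$, $|\theta|\le1.01/(\Delta-1)$, and $x=\lambda g$ satisfies

$$g=1+\Delta y+F_0(x^2)+\Delta(f_++f_-),\tag{3}$$

$$wx=\xi-f_++f_-,\qquad\text{where }f_\pm=\frac{F_\pm(x^2(1\pm\theta)^2)}{2(1\pm\theta)}.\tag{4}$$

At $\rho=0$ these equations become

$$g=1+\Delta y,\qquad\lambda=\frac{\Delta\theta}{1+(\Delta-1)\theta^2}.\tag{5}$$

The last function maps $|\theta|\le1/(\Delta-1)$ onto $[-1,1]$ with positive derivative. By the implicit function theorem, this solution continues analytically to small $\rho$.

## 4 THEORETICAL RESULTS

Let $\mathcal C$ be the class of pairs $(W_1,W_2)$ that satisfy:

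- **(A1)** Every node of the second factor has at most $s$ neighbors.
- **(A2)** All degrees of both factors lie in $[1/d,d]$.
- **(A3)** Apart from one zero, the eigenvalues of $L$ lie in $[1/z,z]$.

These imply the assumptions of Shi & Mishne (2025) with $s_1=p_1$. Their version of (A1) only bounds the number of edges by $sp_2$. Our lower bounds therefore apply to their class.

Two first factors occurring in $\mathcal C$ are *confusable* if every test between them errs with probability above $1/3$ for some admissible second factor. The *resolution* at $W_1$ is

$$\omega(W_1)=\sup\{\|L_1-L_1'\|_F:\ W_1\text{ and }W_1'\text{ are confusable}\}.$$

The *minimax error* $\mathcal R$ is the infimum of the bounds on $\|\widehat L_1-L_1\|_F$ that an estimator can guarantee with probability $2/3$ throughout $\mathcal C$. An estimator gives a test, so $\omega(W_1)\le2\mathcal R$. All proofs are in Appendix A.

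**Theorem 4.1 (Error floor).** *Let $W_1$ be flexible. Put $\gamma=1$ if it is bipartite. Otherwise let $\gamma$ be the number of distinct nonzero eigenvalues of $P_1$. If $s,d,z,p_2$ are large enough in terms of $W_1$, then for every $n\ge1$,*

$$\omega(W_1)\ge c\,n^{-\gamma},$$

*where $c>0$ depends only on $W_1$.*

The proof finds two spectra and two designs with identical effective parameters. The match has to be very precise, since $np_2$ observations would expose any fixed discrepancy. The two hypotheses have the same degrees in both factors, so the floor does not come from our scale convention.

For flexible bipartite factors, Theorem 4.1 contradicts (1) when $\log p\ll n\ll p_2/\log p$. The proof of (1) expands the likelihood around the true product Laplacian, although the other factor is held at a value that need not be true. Our theorem shows that this step cannot be repaired in that range. It does not contradict the rate that Shi and Mishne state for the product Laplacian.

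The next theorem shows that $1/n$ is the worst floor once $n\gtrsim\log^3p$.

**Theorem 4.2 (Uniform upper bound).** *There is $C=C(p_1,s,d,z)$ such that, for $n\ge C\log p$, some estimator satisfies*

$$\|\widehat L_1-L_1\|_F\le C\left(\frac1{\sqrt{np_2}}+\frac1n+\Big(\frac{\log p}{n}\Big)^{3/2}\right)$$

*with probability at least $0.9$ throughout $\mathcal C$. If (A1) is weakened to a bound of $sp_2$ edges, the same holds with $\log p/n$ as the last term.*

For rigid factors there is no floor.

**Theorem 4.3 (Oracle rate for rigid factors).** *Let $n\ge C\log p$, with $C=C(p_1,s,d,z)$. There is a confidence set that contains the true first factor with probability at least $0.9$ throughout $\mathcal C$. If the true factor $W_1$ is rigid, then on the same event every member $W_1'$ of the set satisfies*

$$\|L_1'-L_1\|_F\le\frac{C(W_1,s,d,z)}{\sqrt{np_2}}.$$

*In particular, $\omega(W_1)$ obeys this bound.*

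Together, Theorems 4.1 and 4.3 show that the resolution is $O((np_2)^{-1/2})$ throughout $n\ge C\log p$ exactly when $W_1$ is rigid.

**Corollary 4.4 (Sharp rates).** *Let $p_1\ge3$, let $s,d,z,p_2$ be large enough in terms of $W_1$, and let $n\ge C\log^3p$. Then*

$$\omega(W_1)\asymp\begin{cases}(np_2)^{-1/2}&\text{if }W_1\text{ is rigid},\\(np_2)^{-1/2}+n^{-1}&\text{if }W_1\text{ is flexible and bipartite}.\end{cases}$$

*If $p_1\ge4$ and $s,d,z,p_2$ are large enough in terms of $p_1$, then in the same range of $n$,*

$$\mathcal R\asymp\frac1{\sqrt{np_2}}+\frac1n\asymp\frac{1}{\sqrt{n\min(p_2,n)}}.$$

In the worst case, the second factor thus multiplies the sample size by $\min(p_2,n)$ rather than by $p_2$.

## 5 Related Work

**Product Graph Learning.** Ying et al. (2021) study minimax estimation of a single Laplacian. Shi & Mishne (2024, 2025) give upper bounds for Cartesian and Kronecker products. We know of no earlier lower bound that separates a Kronecker graph factor from its oracle rate.

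**Matrix Variate Distributions.** Factor-wise rates for separable covariances appear in Tsiligkaridis et al. (2013) and Zhou (2014). The closest lower bound is due to Franks et al. (2021, Section 6). They show that one factor of a matrix normal model cannot be estimated faster than $\sqrt{p_1/(n\min(np_1,p_2))}$ when the other factor is unrestricted. For fixed $p_1$ this has the shape of our rate. Their floor disappears under eigenvalue bounds, because the row covariance then estimates a multiple of the first factor at the oracle rate. Ours holds for sparse, well-conditioned models and depends on the structure of the factor.

**Spectral Templates.** Segarra et al. (2017) and Pasdeloup et al. (2018) study the graphs compatible with given eigenvectors, and Einizade & Sardouie (2023) apply this idea to products. Rigidity is a variant of their uniqueness condition. Our results show that it constrains every estimator in the Kronecker model.

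**Hidden Matchings.** Weak correlation across an unknown matching is undetectable when the pairs are independent (Bai & Hsing, 2005; Elimelech & Huleihel, 2023; Jiao et al., 2025). Assumption (A3) forces dependence between our pairs, which Lemma A.2 handles by a Poincaré inequality. Expansions of permanents around a constant matrix appear in Roos (2016) and Han & Niles-Weed (2024). Equations (3)–(4) are of Gaussian belief propagation type (Weiss & Freeman, 2001).

**Bias Correction.** The estimator in Theorem 4.2 adds a second-order term, in the spirit of Robins et al. (2008), to the debiased precision matrix of Janková & van de Geer (2015).

## 6 EXAMPLES

**Flexible factors.** A connected triangle-free graph of rank above two has the mate $D_1P_1^3$. This covers every connected bipartite graph that is not complete bipartite, whatever its weights. Such graphs have the floor $c/n$. They include paths on at least four nodes, all trees other than stars, and the $4\times5$ grid used as a first factor by Shi and Mishne.

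**Small rigid factors.** On at most three nodes the degrees determine the weights, so every factor is rigid. Rank-two graphs are also rigid. For them $f(P_1)=aP_1+bP_1^2$, and the diagonal and degree constraints force $b=0$ and $a=1$.

**Generic factors.** Almost every weighting of the complete graph is rigid. It suffices that the diagonals of $I,A_1,\dots,A_1^{p_1-1}$ span a space of dimension $p_1-1$. The only polynomials in $A_1$ with zero diagonal are then its multiples. For a simple spectrum, this condition says that the matrix of squared eigenvector entries has rank $p_1-1$, as in Proposition 1 of Segarra et al. (2017).

We first find a symmetric zero-diagonal example with distinct nonzero eigenvalues. A single edge works in size two. Given an example $A$, border it by a small vector $b$ with $b^TA^{-1}b\ne0$ and a zero diagonal entry. The result is nonsingular, its spectrum is simple, and by continuity the rank in question grows by one.

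Some minor of order $p_1-1$ of the matrix of diagonals is therefore a nonzero homogeneous polynomial in $A$. It is nonzero at some $A$ with positive off-diagonal entries and top eigenvalue one. With Perron vector $u$, this $A$ is the normalized adjacency matrix of $\operatorname{diag}(u)A\operatorname{diag}(u)$. The minor is analytic in the weights, so it is nonzero almost everywhere.

## 7 CONCLUSIONS

A large unknown factor supplies its full number of additional samples exactly when the small factor is rigid. Otherwise the error has a floor, and for $n\gtrsim\log^3p$ the worst floor is of order $1/n$. We have not determined the sharp floor for each flexible non-bipartite graph, the minimax rate below $\log^3p$ signals, or the dependence on a growing $p_1$. Our upper bounds make no claim about running time.

## A Proof of Main Theorems

### A.1 Hiding Matchings in a Gaussian Field

For a real $M\times M$ matrix $Z$, put

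$$\eta(Z)=M^{-1}\big(|\mathbf 1^TZ\mathbf 1|^2+|Z\mathbf 1|^2+|Z^T\mathbf 1|^2+\|Z\|_F^2\big)^{1/2}.$$

**Lemma A.1.** *There are absolute constants $\eta_0,C>0$ such that, if $\eta(Z)\le\eta_0$ and $\pi$ is a uniform permutation, then*

$$\Big|\mathbb E\prod_i(1+Z_{i\pi(i)})-1\Big|\le C\eta(Z).$$

*Proof.* Let $\zeta_i,\zeta_j'$ be independent copies of $2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$. Their first moment is one and all their higher moments vanish. Only terms with distinct rows and distinct columns therefore survive in $\mathbb E(\zeta^TZ\zeta')^k$. This gives

$$\mathbb E\prod_i(1+Z_{i\pi(i)})=\sum_{k=0}^M\frac{(M-k)!}{M!\,k!}\,\mathbb E(\zeta^TZ\zeta')^k.$$

Write $\zeta=\mathbf 1+\tilde\zeta$ and $\zeta'=\mathbf 1+\tilde\zeta'$. The entries of $\tilde\zeta$ are independent, centered and bounded, so $\|v^T\tilde\zeta\|_{L^k}\le C\sqrt k\,|v|$ for every vector $v$. Applying this twice, with Minkowski's inequality, gives $\|\tilde\zeta^TZ\tilde\zeta'\|_{L^k}\le Ck\|Z\|_F$. Hence $\|\zeta^TZ\zeta'\|_{L^k}\le CkM\eta(Z)$.

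Since $M!/(M-k)!\ge(M/e)^k$ and $k!\ge(k/e)^k$, the $k$th term has modulus at most $(C\eta(Z))^k$. Summing over $k\ge1$ proves the claim. ∎

Let $\mathbb P_*$ be a centered Gaussian law with covariance between $\kappa^{-1}I$ and $\kappa I$. A *layer* consists of linear statistics $\mathbf a_1,\dots,\mathbf a_M,\mathbf b_1,\dots,\mathbf b_M\in\mathbb R^\ell$ and a diagonal $\ell\times\ell$ matrix $H$. We require that:

1. The joint covariance of all $2M$ statistics lies between $\kappa^{-1}I$ and $\kappa I$.
2. The numbers $\gamma_{ij}=\|\operatorname{Cov}(\mathbf a_i,\mathbf b_j)\|_2+\|\operatorname{Cov}(\mathbf b_j)-I\|_2$ satisfy $\sum_j\gamma_{ij}\le\kappa\sqrt M$ for every $i$. The same holds with $\mathbf a$ and $\mathbf b$ exchanged.
3. $\sqrt\ell\,\|H\|_2\le\delta$.

Given at most $\kappa$ layers and one permutation for each, define

$$Q(\mathbf a,\mathbf b)=\mathbf a^TH\mathbf b-\tfrac12\mathbf a^T\phi(H^2)\mathbf a-\tfrac12\mathbf b^T\phi(H^2)\mathbf b,$$

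$$\mathbb P_\pi\propto\exp\Big(\sum_{\text{layers}}\sum_iQ(\mathbf a_i,\mathbf b_{\pi(i)})\Big)\,\mathbb P_*.$$

**Lemma A.2.** *If $\delta$ is small enough in terms of $\kappa$, then some mixture of the laws $\mathbb P_\pi$ is within $C(\kappa)\delta$ of $\mathbb P_*$ in total variation.*

*Proof.* We use the Gaussian Poincaré inequality: $\operatorname{Var}f\le\|\Gamma\|_2\,\mathbb E|\nabla f|^2$ when the covariance is $\Gamma$. By condition 1, the map from the underlying vector to the statistics of a layer has norm at most $\kappa$. For small $\delta$, each $\mathbb P_\pi$ is thus Gaussian with covariance at most $2\kappa I$.

For one layer, put

$$K_{ij}=\frac{e^{Q(\mathbf a_i,\mathbf b_j)}}{\mathbb E_*e^{Q(\mathbf a_i,\mathbf b_j)}},\qquad Z_{ij}=K_{ij}-1,\qquad\mathbf v=(\mathbf a_i,\mathbf b_j).$$

The matrix of $Q$ has Frobenius norm $O(\delta)$. By Jensen's inequality, $\mathbb E_*K_{ij}^4\le\mathbb E_*e^{4(Q-\mathbb E_*Q)}\le2$ for small $\delta$. We also have

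$$|\nabla K_{ij}|\le CK_{ij}\|H\|_2|\mathbf v|,\qquad\|\nabla_{\mathbf b}\nabla_{\mathbf a}K_{ij}\|_F\le K_{ij}\big(\|H\|_F+C\|H\|_2^2|\mathbf v|^2\big).$$

Both quantities have $L^2(\mathbb P_*)$ norm at most $C\delta$.

**Bound the averaged gradients.** Let $\mathbf h_i=M^{-1}\sum_j\nabla_{\mathbf a}K_{ij}$. Take the diagonal $R$ with $H=R(I-R^2)^{-1}$ and $\|R\|_2\le\|H\|_2$. Then $\phi(H^2)=HR$ and $\nabla_{\mathbf a}Q=H(\mathbf b-R\mathbf a)$.

Put $\Theta=\operatorname{Cov}(\mathbf v)^{-1}-I$. The density of $\mathbf v$, multiplied by $K_{ij}$, is proportional to

$$\exp\Big(-\tfrac12|\mathbf a|^2-\tfrac12(\mathbf b-R\mathbf a)^T(I-R^2)^{-1}(\mathbf b-R\mathbf a)-\tfrac12\mathbf v^T\Theta\mathbf v\Big).$$

Its gradient in $\mathbf b$ integrates to zero over $\mathbf b$, so

$$\mathbb E_*[\nabla_{\mathbf a}K_{ij}\mid\mathbf a_i]=-R\,\mathbb E_*[K_{ij}(\Theta\mathbf v)_{\mathbf b}\mid\mathbf a_i].$$

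Since $\Theta=(I-\operatorname{Cov}\mathbf v)(\operatorname{Cov}\mathbf v)^{-1}$, its block of $\mathbf b$-rows has norm at most $\kappa\gamma_{ij}$. The right side therefore has $L^2$ norm at most $C\delta\gamma_{ij}$. By condition 2, $\mathbb E_*[\mathbf h_i\mid\mathbf a_i]$ has $L^2$ norm at most $C\delta/\sqrt M$.

Given $\mathbf a_i$, the $\mathbf b_j$ have joint covariance at most $\kappa I$. The Poincaré inequality bounds the expected conditional variance of $\mathbf h_i$ by

$$\kappa M^{-2}\sum_j\mathbb E_*\|\nabla_{\mathbf b}\nabla_{\mathbf a}K_{ij}\|_F^2\le C\delta^2/M.$$

Thus $\sum_i\mathbb E_*|\mathbf h_i|^2\le C\delta^2$. The same bound holds for $\mathbf h_j'=M^{-1}\sum_i\nabla_{\mathbf b}K_{ij}$.

**Bound the permanent.** The quantity $\eta(Z)$ is the length of the centered vector $M^{-1}(\mathbf 1^TZ\mathbf 1,Z\mathbf 1,Z^T\mathbf 1,Z)$. The Jacobian of this vector with respect to the statistics has squared Frobenius norm

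$$2\sum_i|\mathbf h_i|^2+2\sum_j|\mathbf h_j'|^2+2M^{-2}\sum_{i,j}|\nabla K_{ij}|^2.$$

Its expectation is at most $C\delta^2$. Let $\eta^2=\sum_{\text{layers}}\eta(Z)^2$. The chain rule and the Poincaré inequality give

$$\mathbb E_*\eta^2+\mathbb E_*|\nabla\eta|^2\le C\delta^2.$$

Let $\Lambda$ be the product over layers of $(M!)^{-1}\sum_\pi\prod_iK_{i\pi(i)}$, and put $\chi=(1-\eta/\eta_0)_+$. By Lemma A.1, $|\Lambda-1|\le C\eta$ wherever $\eta\le\eta_0$. Consequently,

$$\mathbb E_*|\Lambda\chi^2-1|\le C\delta,\qquad\mathbb E_*\Lambda|\nabla\chi|^2\le C\delta^2.\tag{6}$$

**Choose the mixture.** We have $\Lambda\mathbb P_*=\sum_\pi\nu_\pi\mathbb P_\pi$ for some positive numbers $\nu_\pi$. Set $\mu=\sum_\pi\nu_\pi(\mathbb E_\pi\chi)^2\,\mathbb P_\pi$. By Cauchy–Schwarz and the Poincaré inequality for each $\mathbb P_\pi$,

$$\begin{aligned}\|\mu-\chi^2\Lambda\mathbb P_*\|_1&\le2\Big(\sum_\pi\nu_\pi\operatorname{Var}_\pi\chi\Big)^{1/2}\Big(\sum_\pi\nu_\pi\mathbb E_\pi\chi^2\Big)^{1/2}\\&\le C\big(\mathbb E_*\Lambda|\nabla\chi|^2\big)^{1/2}\big(\mathbb E_*\Lambda\chi^2\big)^{1/2}\le C\delta.\end{aligned}$$

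Together with (6), this gives $\|\mu-\mathbb P_*\|_1\le C\delta$. Normalizing $\mu$ completes the proof. ∎

### A.2 Reduction to Effective Parameters

**Lemma A.3.** *For every large multiple $N$ of four there is a backbone with $\|B/\Delta-J\|_2\le1/2$ and the following property. For all $g\in[1/2,2]$ and $|\theta|\le1.01/(\Delta-1)$, the matrix $\Gamma=(\Omega(g,\theta)+J)^{-1}$ has eigenvalues in $[c,C]$, and*

$$\sum_u|\Gamma_{uu}-g|+\sum_{j,u}|\Gamma_{u,B_j(u)}-g\theta|\le\sqrt N.$$

*Proof.* Draw $\Delta$ independent uniform perfect matchings. By Friedman (2008), with probability tending to one all nontrivial eigenvalues of their sum have modulus at most $2\sqrt{\Delta-1}+1$. This is less than $\Delta/2$.

Call a word in $B_1,\dots,B_\Delta$ nontrivial if cancelling adjacent equal letters does not empty it. Follow its reduced form from a node $u$, exposing edges as they are used. To return to $u$, some newly exposed edge must hit a visited node. For a word of length $t=O(\log N)$, this has probability at most $2t^2/N$.

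Let $e_t(u)$ be the fraction of words of length $t$ that are nontrivial and fix $u$, and let $T=\lceil2\log N\rceil$. By Markov's inequality, some backbone satisfies both the spectral bound and

$$\sum_{t\le T+1}\sum_ue_t(u)\le C\log^3N.$$

Put $\beta=\Delta\xi/(1+\Delta y)$, so that $|\beta|\le1.01$. The eigenvalue bounds follow by treating $\mathbf 1$ and its orthogonal complement separately. A Neumann series on the complement gives, entrywise,

$$\Gamma=\frac{g}{1+\Delta y}\sum_{t\le T}\beta^t(B/\Delta)^t+O(N^{-0.9}).$$

Now replace $B$ by the adjacency operator of the $\Delta$-regular tree, whose norm is $2\sqrt{\Delta-1}\le\Delta/2$. The full series converges to the inverse of $\Omega(g,\theta)$ on the tree, and its tail beyond $T$ is $O(1/N)$. Direct substitution shows that this inverse has entries $g\theta^{\operatorname{dist}(u,v)}$.

The diagonal and edge entries of $(B/\Delta)^t$ at $u$ differ from their tree values by at most $e_t(u)$ and $\Delta e_{t+1}(u)$, respectively. The total error is therefore $O(1.01^T\log^3N+N^{0.1})$, which is at most $\sqrt N$ for large $N$. ∎

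**Proposition A.4.** *Fix $W_1$, $\Delta$ and $r$. Let $\delta$ be small and let $s,d,z,p_2$ be large in terms of these. For any $n\ge1$, put $\rho=\delta/\sqrt n$.*

*Let $W_1'$ be a graph with degree matrix $D_1$ and $V^TW_1'V=\operatorname{diag}(\lambda_\alpha')$, where $|\lambda_\alpha'-\lambda_\alpha|\le\rho$. Suppose there are designs $\mathbf t,\mathbf t'$ such that, for every $\alpha$, the pairs $(\lambda_\alpha,\mathbf t)$ and $(\lambda_\alpha',\mathbf t')$ have common effective parameters $(g_\alpha,\theta_\alpha)$. Then $W_1$ and $W_1'$ are confusable.*

*Proof.* First let $p_2=N$ be a multiple of four. The nontrivial eigenvalues of $W_2^\pi$ have modulus at most $1/2+\rho\sigma\le2/3$. By (2), all the pairs built from either hypothesis lie in $\mathcal C$.

Split each row in (2) into its mean and its centered part. These are independent because $W_2^\pi\mathbf 1=\mathbf 1$. The mean of the first row is not observed. The other means have laws $\mathcal N(0,[N(1-\lambda_\alpha)]^{-1})$, whatever $\pi$ is. Over all $n$ signals, their laws under the two hypotheses differ by $O(\sqrt n\rho)=O(\delta)$ in total variation.

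The centered parts are projections of fields with precisions $I-\lambda_\alpha W_2^\pi+J$. It suffices to compare these fields. Let $\mathbb P_*$ be the law of $n$ independent arrays whose rows are independent with precisions $\Omega(g_\alpha,\theta_\alpha)+J$.

We apply Lemma A.2 to the layers of Section 3.2, with $x_\alpha=\lambda_\alpha g_\alpha$. For every signal and every $\alpha$, use the following coordinates.

| Layer | Coordinates of the statistic | Entries of $H$ |
|---|---|---|
| Node layer, at node $u$ | $Y_\alpha(u)/\sqrt{g_\alpha}$ | $\rho t_l^0x_\alpha$ |
| Edge layer, at edge $uv$ | $\dfrac{Y_\alpha(u)\pm Y_\alpha(v)}{\sqrt{2g_\alpha(1\pm\theta_\alpha)}}$, both signs | $\rho t_l^\pm x_\alpha(1\pm\theta_\alpha)$ |

Each layer is an orthogonal change of coordinates followed by a well-conditioned scaling, so condition 1 holds. The covariances are block diagonal, with blocks that do not depend on the signal. Condition 2 then follows from Lemma A.3 and $\sum_v|\Gamma_{uv}|\le\sqrt N\|\Gamma\|_2$. Condition 3 holds with $C\delta$ in place of $\delta$, since $\ell\le2np_1$.

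The terms $\mathbf a^TH\mathbf b$ produce exactly the weak edges. Under $\mathbb P_\pi$, a row with eigenvalue $\lambda$ therefore has precision

$$\Omega(g,\theta)+J+\frac{F_0(x^2)I+f_+(\Delta I+B)+f_-(\Delta I-B)}{g}-\lambda(W_2^\pi-wB).$$

By (3) and (4), this equals $I-\lambda W_2^\pi+J$.

Each hypothesis thus has a mixture within $C\delta$ of the same law $\mathbb P_*$. For small $\delta$, the two mixtures of the observed data are within $0.1$ in total variation. Every test then errs with probability at least $0.45$ for some admissible pair.

For other values of $p_2$, split at most three nodes into two nonadjacent twins, sharing each incident weight equally. The normalized adjacency matrix only gains zero eigenvalues, so the pairs stay in $\mathcal C$. Each quadratic form in (2) becomes the old form in the twin averages plus one quarter of the squared twin differences. These differences are independent noise with the same law under both hypotheses. ∎

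### A.3 Proof of Theorem 4.1

We use two elementary facts.

- For $t\in\mathbb R^{k+1}$, put $T_j=\sum_lt_l^{2j}$. The map $t\mapsto(\sum_lt_l,T_1,\dots,T_k)$ is a local diffeomorphism wherever the entries are distinct and positive. Indeed, its Jacobian is a rescaled generalized Vandermonde matrix, which is nonsingular by Descartes' rule of signs.
- Suppose $\Psi_\rho\to\Psi_0$ in $C^1$ near a point $t$ at which $\Psi_0$ is a submersion. For all small $\rho$, the image under $\Psi_\rho$ of a fixed neighborhood of $t$ contains a ball of fixed radius around $\Psi_\rho(t)$.

Throughout, $\rho=\delta/\sqrt n$. A small $\delta$ makes $\rho$ small for every $n$. The eigenvalue zero has effective parameters $(1,0)$ for every design, and we leave it unchanged.

**The bipartite case.** The spectrum is symmetric. Let $\lambda_1=1,\lambda_2,\dots,\lambda_k$ be the distinct positive eigenvalues. Rank-two graphs are rigid, so $k\ge2$.

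Take $\Delta=20$ and $r=k+1$. We use designs with $t^+=t^-=t$ and $t^0=u$, and write $U_j=\sum_lu_l^{2j}$. For these designs, (3)–(4) are invariant under $(\lambda,\theta)\mapsto(-\lambda,-\theta)$. It therefore suffices to treat the positive eigenvalues.

Substitute $x=\xi m$, and use $\xi^2=y^2+y$ and $\xi(1\pm\theta)=\xi\pm y$. Equations (4) and (3) become

$$wm=1-\sum_{j\ge1}\phi_j\rho^{2j}T_jm^{2j}O_j(y),\tag{7}$$

$$\frac{g-1-\Delta y}{\xi^2}=G(y):=\sum_{j\ge1}\phi_j\rho^{2j}m^{2j}\big[U_j(y^2+y)^{j-1}+\Delta T_jE_j(y)\big],\tag{8}$$

where

$$O_j=\sum_{i=0}^{j-1}\binom{2j-1}{2i}(y^2+y)^iy^{2j-1-2i},\qquad E_j=\sum_{i=0}^{j-1}\binom{2j-1}{2i+1}(y^2+y)^iy^{2j-2-2i}.$$

For the moment treat $w$ as a free variable. For $|y|\le1$ and small $\rho$, equation (7) has an analytic solution

$$m(y)=\frac1w-\frac{\rho^2T_1y}{w^3}+O(\rho^4).\tag{9}$$

By induction, its coefficient of $\rho^{2i}$ is a polynomial in $y$ of degree at most $2i$ that depends only on $w,T_1,\dots,T_i$. Substitution in (8) gives $G=\sum_{j\ge1}\rho^{2j}G_j$, with $\deg G_j\le2j-2$ and

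$$G_j=\phi_jw^{-2j}\big[U_j(y^2+y)^{j-1}+\Delta T_jE_j\big]+\big(\text{terms determined by }w\text{ and }T_i,U_i,\ i<j\big).\tag{10}$$

Fix a design in which $t$ and $u$ each have distinct entries in $(0,1)$. Its effective parameters at $\lambda_1,\dots,\lambda_k$ give points $y_1,\dots,y_k$, which have distinct limits as $\rho\to0$. Add fixed distinct points $y_{k+1},\dots,y_{2k-1}$ in $(1/2,1)$. Let $\partial_i$ denote the divided difference at $y_1,\dots,y_{i+1}$.

Keep these points fixed while the design varies, restore $w=(1-\rho\sigma)/\Delta$, and define

$$\Psi_\rho(t,u)=\left(T_1,\ \frac{m(y_1)-\Delta}{\rho},\ \frac{G(y_1)}{\rho^2},\ \Big(\frac{\partial_{2j-3}G}{\rho^{2j}},\frac{\partial_{2j-2}G}{\rho^{2j}}\Big)_{j=2}^k\right).$$

The divided differences in the $j$th pair annihilate $G_1,\dots,G_{j-1}$. Hence $\Psi_\rho$ converges in $C^1$ to

$$\Psi_0=\Big(T_1,\ \Delta\sigma,\ \Delta^2(U_1+\Delta T_1),\ (\partial_{2j-3}G_j,\partial_{2j-2}G_j)_{j=2}^k\Big).$$

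We claim that $\Psi_0$ is a submersion. Its first three coordinates are an invertible linear function of $(T_1,\sigma,U_1)$. Its $j$th pair is an invertible linear function of the coefficients of $y^{2j-2}$ and $y^{2j-3}$ in $G_j$. For $(y^2+y)^{j-1}$ and for $E_j$, those coefficients are

$$(1,j-1)\qquad\text{and}\qquad\sum_{i=0}^{j-1}\binom{2j-1}{2i+1}(1,i).$$

These two vectors are independent for $j\ge2$, because the second has slope below $j-1$. By (10), the Jacobian of $\Psi_0$ in $(\sigma,T_1,U_1,\dots,T_k,U_k)$ is block triangular and invertible. The first fact proves the claim.

By the second fact, there is $c>0$ with the following property. For all small $\rho$, some second design has $T_1'=T_1-c$ and agrees with the first in every other coordinate of $\Psi_\rho$. Let $\widetilde m$ and $\widetilde G$ be its functions. Then $\widetilde m(y_1)=m(y_1)$, and $\widetilde G(y_\alpha)=G(y_\alpha)$ for all $\alpha$. Set

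$$\lambda_\alpha'=\lambda_\alpha\,\widetilde m(y_\alpha)/m(y_\alpha).$$

By (7) and (8), the effective parameters agree exactly, and $\lambda_1'=1$.

It remains to show that these eigenvalues define a graph at distance of order $\rho^2$ from $W_1$. Equation (9) and the equality at $y_1$ give

$$\widetilde m(y_\alpha)-m(y_\alpha)=c\Delta^3\rho^2(y_\alpha-y_1)+O(\rho^3).$$

Let $\tau_{2i}>0$ be the return probabilities of the simple random walk on the $\Delta$-regular tree. At $\rho=0$, the tree calculation in Lemma A.3 gives $1+\Delta y_\alpha=\sum_{i\ge0}\tau_{2i}\lambda_\alpha^{2i}$. Therefore

$$\lambda_\alpha'=\lambda_\alpha+c\Delta\rho^2h(\lambda_\alpha)+O(\rho^3),\qquad h(\lambda)=\sum_{i\ge1}\tau_{2i}(\lambda^{2i+1}-\lambda).$$

Let $f$ be an odd polynomial with $f(\lambda_\alpha)=\lambda_\alpha'$, and put

$$W_1'=D_1f(P_1)=W_1+c\Delta\rho^2D_1h(P_1)+O(\rho^3).$$

This matrix is symmetric. Its row sums are those of $W_1$, since $f(1)=1$. It vanishes within each side of the bipartition, since $f$ is odd. For small $\rho$ it is positive on the edges of $W_1$. It is also positive on nonadjacent pairs from opposite sides, because $h(P_1)$ is positive there by connectivity. Thus $W_1'$ is a graph.

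Finally, $h(\lambda_2)<0$, so $\|L_1'-L_1\|_F\asymp\rho^2\asymp1/n$. Proposition A.4 completes this case.

**The general case.** Let $W^\circ$ be a mate and put $W_1'=(1-\epsilon)W_1+\epsilon W^\circ$. The matrix $V$ diagonalizes this graph, with $\lambda_\alpha'=\lambda_\alpha+O(\epsilon)$. Zero eigenvalues stay zero, and equal eigenvalues stay equal.

Let $\lambda_1,\dots,\lambda_k$ be the distinct nonzero eigenvalues, and take $r=k+1$. Fix a design with $t^0=0$, distinct entries of $t^+$ in $(1,2)$, and distinct entries of $t^-$ in $(0,1)$. Let $(g_\alpha,\theta_\alpha)$ be its effective parameters. Put

$$x_\alpha=\lambda_\alpha g_\alpha,\qquad x_\alpha'=\lambda_\alpha'g_\alpha,\qquad q_{\alpha\pm}=(x_\alpha')^2(1\pm\theta_\alpha)^2.$$

We first choose $\Delta$ so that, for each sign, the points $q_{\alpha\pm}$ are separated. At $\rho=\epsilon=0$ they equal $\Delta^2(1/\theta_\alpha\mp1)^{-2}>0$. Two of them can coincide only if $1/\theta_\alpha+1/\theta_\beta=\pm2$. If $\lambda_\alpha=-\lambda_\beta$, this sum is zero. Otherwise its modulus exceeds two for large $\Delta$, because (5) gives $|1/\theta_\alpha-\Delta/\lambda_\alpha|\le1$. The separation persists for small $\rho$ and $\epsilon$.

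We seek a second design with $t^0=0$ and the same sums $\sum_lt_l^\pm$, hence the same $w$. By (3)–(4), it has the required effective parameters if, for every $\alpha$, its values of $f_\pm$ equal

$$f_{\alpha\pm}\mp w(x_\alpha'-x_\alpha)/2,$$

where $f_{\alpha\pm}$ are the values for the first design. This prescribes its functions $F_\pm$ at the points $q_{\alpha\pm}$. The prescribed values differ from those of the first design by $O(\epsilon)$.

For each sign, let $\partial_i$ be the divided difference at the first $i+1$ of these points. As $\rho\to0$, the map

$$t^\pm\longmapsto\Big(\sum_lt_l^\pm,\ \big(\rho^{-2j}\partial_{j-1}[F_\pm(q)/q]\big)_{j=1}^k\Big)$$

converges in $C^1$ to $(\sum_lt_l^\pm,\phi_1T_1,\dots,\phi_kT_k)$, which is a local diffeomorphism. The required change in its value is $O(\epsilon\rho^{-2k})$. The second design therefore exists for $\epsilon=c\rho^{2k}$. Then $\|L_1'-L_1\|_F\asymp n^{-k}$, and Proposition A.4 applies. ∎

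### A.4 Proof of Theorem 4.2

Split off three groups of $\lfloor n/3\rfloor$ signals, with sample covariances $S_0,S_1,S_2$. Put $\varepsilon_0=\sqrt{\log p/n}$.

**Pilot estimate.** Let $\widehat L$ minimize $\|\widehat L^\dagger-S_0\|_{\max}$ over the product Laplacians of the compact class. Let $\widehat W_2$ be its second factor. With probability at least $0.99$ we have $\|S_0-\Sigma\|_{\max}\le C\varepsilon_0$. We condition on such a first group.

We have $\widehat L-L=\widehat L(\Sigma-\widehat L^\dagger)L$, and the absolute row sums of both Laplacians are at most $2d^2$. Hence $\|\widehat L-L\|_{\max}\le C\varepsilon_0$. The difference has $O(p_2)$ nonzero entries, and under (A1) it has $O(1)$ per row. Thus

$$\|\widehat L-L\|_F^2\le Cp_2\varepsilon_0^2,\qquad\|\widehat L-L\|_2\le C\varepsilon_0.\tag{11}$$

Under the weaker edge bound, we replace the second estimate by $\|\widehat L-L\|_2\le z$.

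The blocks of $W_1\otimes W_2$ sum to $p_1W_2$, so $\|\widehat W_2-W_2\|_F\le C\sqrt{p_2}\,\varepsilon_0$. Sparsity and (A2) give $\|W_2\|_F^2\ge cp_2$. For $n\ge C\log p$, it follows that $b:=\langle W_2,\widehat W_2\rangle/p_2$ lies in $[c,C]$.

**Second-order correction.** Put $\Pi=I-J$, $R_i=\Pi-\widehat LS_i$ and $R=\Pi-\widehat L\Sigma=(L-\widehat L)\Sigma$. Define

$$\widetilde L=(\Pi+R_1+R_1R_2)\widehat L.$$

Since $\widehat L=(\Pi-R)L$, the conditional mean of $\widetilde L$ is $L-R^3L$.

Let $E=e_ie_j^T\otimes\widehat W_2/p_2$ and $Z_{ij}=-\langle\widetilde L,E\rangle$. The diagonal of $\widehat W_2$ vanishes, so $-\langle L,E\rangle=b\,[W_1]_{ij}$. Also $\|E\|_2\le C/p_2$ and $\|E\|_F^2\le C/p_2$. By (11), the bias of $Z_{ij}$ is at most

$$C\|R\|_F^2\|R\|_2/p_2\le C\varepsilon_0^3.$$

Under the weaker edge bound it is at most $C\varepsilon_0^2$.

Write $\Xi_i=S_i-\Sigma$. Gaussian fourth moments give $\operatorname{Var}\langle K,\Xi_i\rangle\le C\|K\|_F^2/n$ for every fixed $K$. The terms of $Z_{ij}$ that are linear in $\Xi_1$ or $\Xi_2$ therefore have variance $O(1/(np_2))$. The remaining random term is $-\langle\widehat L\Xi_1\widehat L\Xi_2\widehat L,E\rangle$. Conditioning on $\Xi_2$ bounds its variance by

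$$Cn^{-1}\|E\|_2^2\,\mathbb E\|\Xi_2\|_F^2\le C/n^2.$$

By Chebyshev's inequality, $Z$ estimates $bW_1$ at the claimed rate with conditional probability at least $0.95$. Rescale $Z$ so that its entries sum to $p_1$, and output $\operatorname{diag}(Z\mathbf 1)-Z$. ∎

### A.5 Proof of Theorem 4.3

Put $\varepsilon=(np_2)^{-1/2}$. If $p_2\le n$, the bound of Theorem 4.2 is $O(\varepsilon)$, and a ball around that estimator suffices. Assume $p_2>n$, so that $1/p_2\le\varepsilon$. We use the same pilot $\widehat W_2$.

Let $\bar A_2$ be $A_2$ with its eigenvalue one replaced by zero. Let $\mathcal I$ be the convex hull of the spectrum of $A_1$, which contains zero. By (A2) and (A3), $cI\preceq I-\lambda\bar A_2\preceq2I$ at the endpoints of $\mathcal I$, and hence on all of $\mathcal I$. The matrix

$$(D_1\otimes D_2)^{-1/2}(I-A_1\otimes\bar A_2)^{-1}(D_1\otimes D_2)^{-1/2}$$

is the inverse of a perturbation of $L$ of rank at most $p_1$. It therefore differs from $\Sigma=(L+J)^{-1}-J$ by a matrix of bounded norm and rank at most $p_1+2$.

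For $K\in\{I,\widehat W_2\}$, let $C_K$ be the average of $XKX^T/p_2$ over the second group. Its entries have conditional variance $O(\varepsilon^2)$, and the low-rank difference changes their means by $O(1/p_2)$. With overall probability at least $0.9$, both matrices thus satisfy

$$C_K=D_1^{-1/2}\psi_K(A_1)D_1^{-1/2}+O(\varepsilon),$$

where

$$\psi_K(\lambda)=\frac1{p_2}\operatorname{Tr}\big[D_2^{-1/2}KD_2^{-1/2}(I-\lambda\bar A_2)^{-1}\big].$$

The function $\psi_I$ takes values in $[c,C]$ on $\mathcal I$. Hence $C_I^{-1}\mathbf 1=D_1\mathbf 1/\psi_I(1)+O(\varepsilon)$. Rescaling this vector to have sum $p_1$ gives a diagonal estimate $\widehat D=D_1+O(\varepsilon)$.

The function $\psi=\psi_{\widehat W_2}$ vanishes at zero, because $\widehat W_2$ has zero diagonal. On $\mathcal I$ its derivative satisfies

$$\psi'(\lambda)=\frac1{p_2}\operatorname{Tr}\big[\bar A_2^2(I-\lambda\bar A_2)^{-2}\big]+O(\varepsilon_0)\in[c,C],$$

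since $\|\bar A_2\|_F^2\ge cp_2-1$. Moreover,

$$\widehat M:=\widehat D^{1/2}C_{\widehat W_2}\widehat D^{1/2}=\psi(A_1)+O(\varepsilon).$$

Fix a large constant $C_0$. Let the confidence set consist of the first factors $W_1'$ of the class for which

$$\|\widehat D-D_1'\|_F\le C_0\varepsilon\qquad\text{and}\qquad\|f(\widehat M)-A_1'\|_F\le C_0\varepsilon$$

hold with some $C_0$-Lipschitz $f:\mathbb R\to\mathbb R$ satisfying $f(0)=0$. Take it to be empty if these statistics are undefined. Symmetric matrices satisfy $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$. Taking $f$ to be a Lipschitz extension of $\psi^{-1}$ shows that the set contains $W_1$.

On the same event, every member has $A_1'=Z+O(\varepsilon)$, where $Z=(f\circ\psi)(A_1)$. The matrix $Z$ lies in the linear space of polynomials in $A_1$ without constant term. Since $W_1'$ is a graph and $D_1'=D_1+O(\varepsilon)$, the following constraints hold up to $O(\varepsilon)$:

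$$Z\ge0\text{ entrywise},\qquad\operatorname{diag}Z=0,\qquad ZD_1^{1/2}\mathbf 1=D_1^{1/2}\mathbf 1.$$

If $W_1$ is rigid, their only solution in that space is $A_1$. By Hoffman (1952), the distance to the solution set of a fixed feasible system of linear inequalities is at most a constant times the violation. Hence $\|L_1'-L_1\|_F\le C(W_1,s,d,z)\,\varepsilon$.

Any more distant $W_1'$ can be tested against $W_1$ by checking whether it belongs to the confidence set. Both errors are at most $0.1$, which proves the bound on $\omega(W_1)$. ∎

### A.6 Proof of Corollary 4.4

Fix one second factor from Proposition A.4. Since $p_1\ge3$, there is another graph with the same total weight as $W_1$. Move $W_1$ a distance $c(np_2)^{-1/2}$ toward it. The two laws of the data have Kullback–Leibler divergence at most $Cn\|L-L'\|_F^2\le Cc^2$. For small $c$, Pinsker's inequality gives $\omega(W_1)\gtrsim(np_2)^{-1/2}$.

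Theorem 4.1 supplies the term $1/n$ for flexible bipartite factors. Theorems 4.2 and 4.3 give the matching upper bounds, because $(\log p/n)^{3/2}\le1/n$ when $n\ge\log^3p$. For the minimax statement, take $W_1$ to be a path and use $\omega(W_1)\le2\mathcal R$. ∎
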